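\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{booktabs}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\bigO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reserve Lagrangians with Predictions:\\ Optimal Constraint Violation in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization with time-varying long-term constraints when the learner receives untrusted predictions of the next cost gradient and constraint function. Let $E^f_T$, $E^g_T$ and $\Xi_T$ be the accumulated squared errors in the cost gradients, the constraint Jacobians and the constraint values. We give a primal-dual algorithm with regret $\bigO\big(1+(E^f_T)^{1/2}\big)$ and constraint violation $\bigO\big(1+\sqrt{E^g_T\log T}+\sqrt{\min\{\Xi_T,\log T\}}\big)$. It needs no Slater condition, no smoothness, and no knowledge of the horizon or of the errors. The effect of value errors saturates: with correct Jacobians and arbitrary constraint offsets the violation is $\bigO(\sqrt{\log T})$, and it is $\bigO(1)$ for a single constraint. Earlier guarantees in this setting are polynomial in $T$. Lower bounds show that each of the three terms of the violation bound is necessary.
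\end{abstract}

\section{Introduction}

In online convex optimization (OCO) \cite{zinkevich}, a learner picks in round $t$ a point $x_t$ from a convex set $\X\subset\RR^N$ and then sees a convex cost $f_t$. In \emph{constrained} OCO it also sees a vector $g_t=(g_t^{(1)},\ldots,g_t^{(d)})$ of convex constraints, which it should satisfy in the long run. The two performance measures are the regret and the constraint violation:
\begin{equation}
\R_T=\max_{u\in\X_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
\V_T=\bigg\|\Big[\sum_{t=1}^T g_t(x_t)\Big]_+\bigg\|. \label{metrics}
\end{equation}
The benchmark set is
\[
\X_T=\{x\in\X \mid g_t(x)\preceq0,\ \forall t\le T\},
\]
because both measures cannot be sublinear against benchmarks that are feasible only on average \cite{mannor}. We will also discuss the \emph{hard} violation $\V_T^+=\sum_{t\le T} g_t^+(x_t)\ge\V_T$, where $g_t^+=\|[g_t]_+\|$.

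Anderson, Iosifidis and Leith \cite{llp} added to this model a prediction $\tilde c_t$ of the next cost gradient and a prediction $\tilde g_t(\cdot)$ of the next constraint function, with no promise about their accuracy. A constraint prediction can fail in two ways. It may misjudge how the constraint responds to the action (the Jacobian), or it may misjudge its level (the value). These are different forecasting tasks. An operator may know how much of a resource each action will consume and have no idea how much of it will arrive. This paper asks: \emph{how much constraint violation does each kind of error force, if the regret is to remain as small as in optimistic learning without constraints?}

\subsection{Related Work}

With a fixed feasible set, optimistic algorithms have regret proportional to the square root of $E_T^f$, the sum of squared gradient prediction errors \cite{chiang,rakhlin,mohri}. For a fixed long-term constraint that satisfies Slater's condition, bounded violation is achievable \cite{yu-neely}, also together with a gradient-variation regret bound \cite{qiu}.

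For time-varying constraints, the main theorem of \cite{llp} bounds $\R_T$ and $\V_T$ for the LLP algorithm in terms of the prediction errors and the dual iterates. It gives $\R_T=\bigO(T^{5/8})$ and $\V_T=\bigO(T^{3/4})$ for arbitrary predictions, and $\R_T=\bigO(1)$ and $\V_T=\bigO(\sqrt T)$ for perfect ones. Without predictions, Sinha and Vaze \cite{sinha} later obtained $\R_T=\bigO(\sqrt T)$ and $\V^+_T=\bigO(\sqrt T\log T)$; see \cite{yu-lee} for an anytime algorithm with these rates. Geometric arguments give smaller violation in low dimension or on benign instances \cite{vaze,balasundaram,sarkar}. Our interest, as in \cite{llp}, is in bounds that do not depend on the dimension.

The best prediction-dependent bounds we know of are those of Lekeufack and Jordan \cite{lekeufack}, which Abdullah et al.\ \cite{abdullah1,abdullah2} extended to memory and delay. They have regret $\bigO\big(1+(E_T^f)^{1/2}\big)$ and hard violation $\bigO\big((1+(E_T^+)^{1/2})\log T\big)$, where $E_T^+$ is the squared prediction error of the gradients of $g_t^+$. This error has to be known in advance, or learned by doubling at a further logarithmic cost. More importantly, $E_T^+$ mixes the two kinds of error. The gradient of $g_t^+$ jumps where $g_t$ changes sign, so an arbitrarily small value error can add a constant to $E_T^+$ in every round. In fact, no method that bounds $\V_T$ through $\V_T^+$ can guarantee $o(\sqrt T)$ violation from correct Jacobians alone (Sec.~\ref{sec:hard}).

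\subsection{Contributions}

We propose RLP (\emph{Reserve Lagrangians with Predictions}). Theorem~\ref{thm:main} shows that its regret depends only on the cost errors, and that its violation depends only on the Jacobian error $E_T^g$ and the value error $\Xi_T$. The value error never costs more than $\bigO(\sqrt{\log T})$. Theorem~\ref{thm:lower} gives matching lower bounds for both error terms, including the logarithms, and Lemma~\ref{lem:additive} shows that the additive constant is needed as well. Theorem~\ref{thm:variants} removes the value error altogether when $d=1$. It also improves the bound of \cite{lekeufack} in its own metric and error measure. Lemma~\ref{lem:perturbed} treats additively perturbed constraints, and shows that bounded violation is impossible there already for $d=4$. Table~\ref{tab} compares the results.

Several ingredients are borrowed. The two-step primal update with error-adaptive regularization follows \cite{chiang,rakhlin,mohri}. The virtual queue is that of \cite{neely-book}, and using its updated value as a multiplier is the augmented Lagrangian idea, cf.\ \cite{yu-neely,qiu,liu}. Bounding a potential through $\R_T\ge-\bigO(T)$ is done in \cite{llp,sinha}. Subtracting a term in the dual update to pay for the primal regularization goes back to \cite{mahdavi}, and our term is an error-weighted version of the one of Yu, Lee and Lee \cite{yu-lee}. The view of a potential as wealth comes from coin betting \cite{orabona}. To our knowledge, two steps are new. The first is a barrier multiplier whose correction costs no more when the multiplier is large. The second is a reduction from $d$ constraints to one that turns value errors into gradient errors, which the queue then absorbs.

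\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{Paper} & \textbf{Regret} & \textbf{Violation} & \textbf{Conditions}\\
\midrule
\cite{llp} & $T^{5/8}$ & $T^{3/4}$ & arbitrary predictions\\
\cite{llp} & $1$ & $\sqrt T$ & perfect predictions\\
\cite{valls} & $\sqrt T$ & $\sqrt T$ & Slater; $g_t=g+o_t$\\
\cite{sinha,yu-lee} & $\sqrt T$ & $\sqrt T\log T$ & hard violation; no predictions\\
\cite{lekeufack,abdullah2} & $1+\sqrt{E_T^f}$ & $\big(1+\sqrt{E_T^+}\big)\log T$ & hard violation; $E_T^+$ known\\
\midrule
Theorem \ref{thm:main} & $1+\sqrt{E_T^f}$ & $1+\sqrt{E_T^g\log T}+\sqrt{\min\{\Xi_T,\log T\}}$ & arbitrary predictions\\
Theorem \ref{thm:variants} & $1+\sqrt{E_T^f}$ & $1+\sqrt{E_T^g\log T}$ & $d=1$\\
Corollary \ref{cor:hard} & $1+\sqrt{E_T^f}$ & $1+\sqrt{E_T^+\log T}$ & hard violation\\
\bottomrule
\end{tabular}
\medskip
\caption{Orders of the guarantees against benchmarks in $\X_T$. The last three rows need no knowledge of $T$ or of the errors.}
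\label{tab}
\end{table}

\subsection{Assumptions and Notation}

The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. Projections onto $\X$ and onto the nonnegative orthant are written $[\cdot]_\X$ and $[\cdot]_+$. A \emph{Jacobian} of $g$ at $x$ is a matrix whose $j$th row is a subgradient of $g^{(j)}$ at $x$. We assume the following.

\noindent\textbf{A1.} $\X$ is convex and compact with diameter at most $D$, and $\X_T\neq\emptyset$.

\noindent\textbf{A2.} $f_t$ and $g_t^{(j)}$ are finite convex functions on $\RR^N$. At points of $\X$, the subgradients of $f_t$ have norm at most $L_f$, the values of $g_t$ have norm at most $G$, and its Jacobians have norm at most $G/D$. (The last condition is met by enlarging $G$.)

\noindent\textbf{A3.} Before acting in round $t$, the learner receives $\tilde c_t$ with $\|\tilde c_t\|\le L_f$, and a function $\tilde g_t$ that satisfies the same conditions as $g_t$. The learner knows $D$, $L_f$ and $G$.

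Let $c_t\in\partial f_t(x_t)$, and let $J_t$ and $\tilde J_t$ be Jacobians of $g_t$ and $\tilde g_t$ at $x_t$. The errors are
\[
\eps_t=c_t-\tilde c_t,\qquad \delta_t=J_t-\tilde J_t,\qquad \xi_t=\|g_t(x_t)-\tilde g_t(x_t)\|,
\]
\[
E_T^f=\sum_{t=1}^T\|\eps_t\|^2,\qquad E_T^g=\sum_{t=1}^T\|\delta_t\|^2,\qquad \Xi_T=\sum_{t=1}^T\xi_t^2 .
\]
At points of non-differentiability, $\tilde J_t$ is the Jacobian that appears in the optimality condition of the primal step, while $c_t$ and $J_t$ may be chosen freely. In particular, if $g_t-\tilde g_t$ is constant we take $J_t=\tilde J_t$.

We use the convex chain rule \cite[Theorem D.4.3.1]{hul}: if $F:\RR^d\to\RR$ is convex and nondecreasing in each coordinate, every subgradient of $F\circ\tilde g_t$ at $x$ equals $\tilde J^\top q$ for some $q\in\partial F(\tilde g_t(x))$ and some Jacobian $\tilde J$ of $\tilde g_t$ at $x$.

Dividing actions by $D$, costs by $L_fD$ and constraints by $G$ reduces the problem to
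\[
D=L_f=G=1 .
\]
The algorithm, the lower bounds and all proofs use these units.

\subsection{Paper Organization}

Section~\ref{sec:alg} defines RLP and proves the main theorem. Section~\ref{sec:rates} derives the resulting rates and proves that they are optimal. Section~\ref{sec:less} treats a single constraint and the hard violation, and Section~\ref{sec:pert} treats perturbed constraints. Section~\ref{sec:concl} concludes. Three proofs are deferred to the Appendix.

\section{The RLP Algorithm}\label{sec:alg}

RLP has two layers. The outer layer aggregates the $d$ constraints into a scalar one, and the inner layer solves the scalar problem. In round $t$, the outer layer supplies a convex function $\tilde h_t:\RR^N\to\RR$ and a scale $H_t$. The inner layer selects $x_t$ and a subgradient $\tilde k_t\in\partial\tilde h_t(x_t)$. The outer layer then returns a number $h_t$ and a vector $k_t$. Writing $e_t=k_t-\tilde k_t$, the inner layer relies only on the following properties:
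\begin{equation}
h_t\le k_t^\top(x_t-u)\ \ \forall u\in\X_T,\qquad
\max\{|h_t|,\|\tilde k_t\|,\|e_t\|\}\le H_t,\qquad 0<H_1\le H_2\le\cdots \label{interface}
\end{equation}

\textbf{Aggregation.} The outer layer keeps a queue and sets the scale by
\[
Q_1=0,\qquad Q_{t+1}=[Q_t+g_t(x_t)]_+,\qquad H_t=2\Big(1+\max_{s\le t}\|Q_s\|\Big).
\]
Let $U_t$ be the sum of $\xi_s^2$ over the trusting rounds $s\le t$, with $U_0=0$. Round $t$ is \emph{trusting} if $U_{t-1}\le\ln(2t)$, and \emph{cautious} otherwise. Define
\begin{equation}
\begin{aligned}
&\text{trusting:} && \tilde h_t(x)=\tfrac12\big\|[Q_t+\tilde g_t(x)]_+\big\|^2, && q_t=[Q_t+\tilde g_t(x_t)]_+,\\
&\text{cautious:} && \tilde h_t(x)=Q_t^\top\tilde g_t(x), && q_t=Q_{t+1},
\end{aligned}\label{aggregate}
\end{equation}
and in both cases return
\begin{equation}
h_t=q_t^\top g_t(x_t),\qquad k_t=J_t^\top q_t. \label{feedback}
\end{equation}
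By the chain rule, $\tilde k_t=\tilde J_t^\top q_t$ in trusting rounds and $\tilde k_t=\tilde J_t^\top Q_t$ in cautious rounds. The first property in \eqref{interface} follows from convexity, $q_t\succeq0$ and $g_t(u)\preceq0$. The second follows from $\|q_t\|,\|Q_t\|\le H_t/2$.

\textbf{Primal step.} The inner layer keeps an anchor $y_t\in\X$, a regularization weight $\sigma_{t-1}$, a \emph{reserve} $b_t$ and a \emph{wealth} $w_t$. The reserve is the violation it can still afford. The wealth will turn out to be covered by its lead over the benchmark. Fix $K=256$. The reserve $\bar b_t$ inherited from the previous round is topped up when the wealth is small:
\begin{equation}
b_t=\begin{cases}\max\{\bar b_t,KH_t\}, & w_t<K,\\ \bar b_t, & w_t\ge K,\end{cases}
\qquad \lambda_t=\frac{w_t}{b_t},\qquad P_t=5+\frac{3w_t}{K}. \label{topup}
\end{equation}
The action minimizes the predicted Lagrangian with a Huber regularizer whose slope is capped at $P_t$:
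\begin{equation}
x_t\in\arg\min_{x\in\X}\Big\{\tilde c_t^\top x+\lambda_t\tilde h_t(x)+\int_0^{\|x-y_t\|}\min\{\sigma_{t-1}s,P_t\}\,ds\Big\}. \label{primal}
\end{equation}
The regularizer is convex and differentiable. Let $p_t$ be its negative gradient at $x_t$, and let $\rho_t=\|y_t-x_t\|$. Then
\begin{equation}
\|p_t\|=\min\{\sigma_{t-1}\rho_t,P_t\},\qquad p_t^\top(y_t-x_t)=\|p_t\|\rho_t. \label{huber}
\end{equation}
Optimality of $x_t$ provides $\tilde k_t\in\partial\tilde h_t(x_t)$ and a normal vector $n_t$ with
\begin{equation}
\tilde c_t+\lambda_t\tilde k_t+n_t=p_t,\qquad n_t^\top(x_t-u)\ge0\quad\forall u\in\X. \label{kkt}
\end{equation}
Put $\iota_t=1$ if $w_t\ge K$ and $\iota_t=0$ otherwise, and define $a_t=\lambda_t\tilde k_t+\iota_tn_t$.

\textbf{Dual step.} Round $t$ is an \emph{outlier} if $\|e_t\|>b_t/K$. It is \emph{slack} if it is not an outlier and $h_t<-b_t/16$. In these two cases $y_{t+1}=y_t$, $\sigma_t=\sigma_{t-1}$, and
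\begin{equation}
(\bar b_{t+1},w_{t+1})=\big(4b_t,\tfrac12w_t\big)\ \text{ (outlier)},\qquad
(\bar b_{t+1},w_{t+1})=\big(\tfrac{17}{16}b_t,\tfrac{16}{17}w_t\big)\ \text{ (slack)}. \label{skip}
\end{equation}
Every other round is \emph{regular}. There we set $s_t=\|\eps_t\|^2+\lambda_t^2\|e_t\|^2$ and
\begin{equation}
\begin{gathered}
\sigma_t^2=\sigma_{t-1}^2+s_t,\qquad \phi_t=\frac{12\lambda_t\|e_t\|^2}{\sigma_t},\qquad z_t=\frac{h_t-\phi_t}{b_t},\qquad
\bar b_{t+1}=(1-z_t)b_t,\qquad w_{t+1}=\frac{w_t}{1-z_t},\\
\mu_t=(1+2z_t)\lambda_t,\qquad v_t=p_t+\eps_t+\mu_te_t+2z_ta_t,\qquad y_{t+1}=\Big[y_t-\frac{v_t}{4\sigma_t}\Big]_\X .
\end{gathered}\label{regular}
\end{equation}

\begin{algorithm}[t]
\caption{Reserve Lagrangians with Predictions (\textbf{RLP})}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $y_1\in\X$, $Q_1=0$, $\sigma_0=1$, $w_1=K$, $\bar b_1=KH_1$.
\FOR{$t=1,2,\ldots$}
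\STATE $\bullet$ Receive $\tilde c_t$ and $\tilde g_t(\cdot)$
\STATE $\circ$ Form $\tilde h_t$ by \eqref{aggregate}, $\lambda_t$ by \eqref{topup}, and play $x_t$ from \eqref{primal}
\STATE $\bullet$ Observe $c_t$, $g_t(x_t)$ and $J_t$
\STATE $\circ$ Compute $Q_{t+1}$, $U_t$ and the scalar feedback \eqref{feedback}
\STATE $\circ$ Apply \eqref{regular} if the round is regular, and \eqref{skip} otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. Regular rounds preserve the product of wealth and reserve, so the wealth acts as an inverse barrier on the reserve and $\lambda_t$ is its slope. The curvature of the barrier is paid for by correcting the multiplier from $\lambda_t$ to $\mu_t$ after the round. Such a correction would ordinarily perturb the gradient by $2z_t\lambda_t\tilde k_t$, which is too large near the barrier. RLP rescales the normal vector $n_t$ along with the multiplier. By \eqref{kkt} the perturbation then becomes $2z_t(p_t-\tilde c_t)$, in which $\lambda_t$ does not appear. The cap $P_t$ prevents a regular round from exhausting the reserve.

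\textbf{Performance.} The main result is as follows.

\begin{mdframed}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under \textbf{A1}--\textbf{A3}, RLP satisfies for every $T$:
\begin{align*}
\textbf{(a)}:\quad &\R_T\le 259\,L_fD+18\,D\sqrt{E_T^f},\\
\textbf{(b)}:\quad &\V_T\le C\Big(G+D\sqrt{E_T^g\ln(2T)}+\sqrt{\min\{\Xi_T,\,G^2\ln(2T)\}}\Big).
\end{align*}
The bound in \textbf{(b)} also holds for $\big\|[\sum_{t=s}^{\tau}g_t(x_t)]_+\big\|$ on every window $1\le s\le\tau\le T$.
\end{theorem}
\end{mdframed}

\textbf{Discussion.} Unlike \cite[Theorem 1]{llp}, these bounds contain no dual iterates. Poor constraint predictions do not enter the regret bound, and poor cost predictions do not enter the violation bound. The theorem holds for each individual sequence, so the functions of round $t$ may be chosen after seeing $x_t$. A round requires one convex program over $\X$ and one projection, and the state has size $\bigO(N+d)$. We have not tried to optimize the constants.

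The model of \cite{llp} includes a separate prediction of the next constraint value. RLP does not need one, but can use it. Given such a vector $\hat g_t$ with $\|\hat g_t\|\le G$, take $q_t=[Q_t+\hat g_t]_+$ and $\tilde h_t=q_t^\top\tilde g_t$ in trusting rounds. The proof below then applies with $\hat g_t$ in place of $\tilde g_t(x_t)$.

Lemmas~\ref{lem:stable}--\ref{lem:scalar} concern the inner layer and hold for any outer layer that satisfies \eqref{interface}. Throughout, we fix $u\in\X_T$, write $r_t=f_t(x_t)-f_t(u)\in[-1,1]$, and put $\kappa_t=\min\{1,w_t/K\}$.

\subsection{Regret Bound}

We first check that the updates are well defined.

\begin{lemma}\label{lem:stable}
For every $t\le T$ we have $b_t,w_t,\bar b_{t+1},w_{t+1}>0$, and:
\begin{enumerate}
\item[(i)] $\|a_t\|\le\|p_t\|+\kappa_t$ and $h_t\le 9b_t/K+\|e_t\|$;
\item[(ii)] if round $t$ is not regular, then $w_t\ge K$;
\item[(iii)] if round $t$ is regular, then $|z_t|\le1/8$.
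\end{enumerate}
\end{lemma}

\begin{proof}
Assume inductively that $b_t,w_t>0$. If $w_t<K$, then $b_t\ge KH_t$, so $\|a_t\|\le\lambda_tH_t\le w_t/K$. In this case also $\|e_t\|,|h_t|\le b_t/K$, so the round is regular, which proves (ii). If $w_t\ge K$, then $a_t=p_t-\tilde c_t$, so $\|a_t\|\le\|p_t\|+1\le6+3w_t/K$. In both cases $\|a_t\|\le\|p_t\|+\kappa_t$ and $\|a_t\|\le9w_t/K$. By \eqref{interface} and \eqref{kkt},
\[
\lambda_th_t\le\lambda_t(\tilde k_t+e_t)^\top(x_t-u)\le(a_t+\lambda_te_t)^\top(x_t-u)\le 9w_t/K+\lambda_t\|e_t\|.
\]
Dividing by $\lambda_t$ completes (i). In a regular round, (i) gives $-b_t/16\le h_t\le10b_t/K$. Since $\sigma_t\ge\lambda_t\|e_t\|$, we also have $0\le\phi_t\le12\|e_t\|\le b_t/16$. This proves (iii), and positivity of $\bar b_{t+1}$ and $w_{t+1}$ follows.
\end{proof}

The next lemma is the optimistic gradient inequality for the Huber step. It is proved in the Appendix.

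\begin{lemma}\label{lem:step}
In a regular round,
\[
v_t^\top(x_t-u)\le2\sigma_t\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)+\frac{6s_t}{\sigma_t}+\frac38w_tz_t^2 .
\]
\end{lemma}

We can now bound the regret, the wealth and the regularization together.

\begin{lemma}\label{lem:wealth}
For every $\tau\le T$,
\begin{equation}
\sum_{t=1}^\tau r_t+w_{\tau+1}+\sigma_\tau\le259+18\sqrt{E_\tau^f}. \label{wealth}
\end{equation}
Consequently $\sigma_\tau\le296\,\tau$ and $w_\tau\le K\tau$.
\end{lemma}

\begin{proof}
Consider a regular round. Substituting \eqref{kkt} in the definition of $v_t$ gives
\[
v_t=c_t+\mu_tk_t+(1+2z_t\iota_t)\,n_t .
\]
The coefficients of $k_t$ and $n_t$ are positive by Lemma~\ref{lem:stable}(iii). Convexity of $f_t$, \eqref{interface} and \eqref{kkt} therefore give
\begin{equation}
r_t+\mu_th_t\le v_t^\top(x_t-u). \label{lagr}
\end{equation}
Next, $\mu_t(h_t-\phi_t)=w_tz_t+2w_tz_t^2$, while
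\[
w_{t+1}-w_t=w_tz_t+\frac{w_tz_t^2}{1-z_t}\le w_tz_t+\frac87w_tz_t^2 .
\]
Hence $\mu_th_t\ge\mu_t\phi_t+w_{t+1}-w_t+\frac67w_tz_t^2$. Insert this and Lemma~\ref{lem:step} in \eqref{lagr}. As $\frac38\le\frac67$, we obtain
\begin{equation}
r_t+w_{t+1}-w_t\le2\sigma_t\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)+\frac{6s_t}{\sigma_t}-\mu_t\phi_t. \label{oneround}
\end{equation}
In a round that is not regular, the anchor does not move and the wealth drops by at least $K/17>1\ge r_t$. So \eqref{oneround} holds there too, with the convention $s_t=\mu_t\phi_t=0$.

Sum \eqref{oneround} over $t\le\tau$. Since $\sigma_t$ is nondecreasing and $\|y_t-u\|\le1$, the distance terms add up to at most $2\sigma_\tau$. Moreover $\sigma_t-\sigma_{t-1}\le s_t/\sigma_t$, so $\sigma_\tau\le1+\sum_{t\le\tau} s_t/\sigma_t$. Adding $\sigma_\tau$ to both sides yields
\[
\sum_{t=1}^\tau r_t+w_{\tau+1}+\sigma_\tau\le K+3+\sum_{t=1}^\tau\Big(\frac{9s_t}{\sigma_t}-\mu_t\phi_t\Big)
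\le259+9\sum_{\text{regular }t\le\tau}\frac{\|\eps_t\|^2}{\sigma_t},
\]
because $\mu_t\ge\frac34\lambda_t$ implies $\mu_t\phi_t\ge9\lambda_t^2\|e_t\|^2/\sigma_t$ in regular rounds. The last sum is at most $2(E^f_\tau)^{1/2}$, by the inequality $\sum_t\alpha_t/(\sum_{i\le t}\alpha_i)^{1/2}\le2(\sum_t\alpha_t)^{1/2}$ for $\alpha_t\ge0$ \cite[Lemma 3.5]{auer}. This proves \eqref{wealth}.

Finally, $r_t\ge-1$ and $E_\tau^f\le4\tau$ give $w_{\tau+1}+\sigma_\tau\le259+37\tau$. Together with $w_1=K$, this implies the last two claims.
\end{proof}

Dropping $w_{T+1}+\sigma_T>0$ from \eqref{wealth} and maximizing over $u\in\X_T$ proves Theorem~\ref{thm:main}\textbf{(a)}.

\subsection{Constraint Violation Bound}

We start with the scalar constraint. Its violation is a weighted sum of the gradient errors, and the squared weights have a logarithmic sum.

\begin{lemma}\label{lem:scalar}
There are numbers $\zeta_t\ge0$ such that, for every $\tau\le T$,
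\[
\sum_{t=1}^\tau h_t\le KH_\tau\Big(1+\ln\frac{H_\tau}{H_1}\Big)+\sum_{t=1}^\tau\zeta_t\|e_t\|,
\qquad
\sum_{t=1}^\tau\zeta_t^2\le10^6\ln\frac{2\tau H_\tau}{H_1}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=12\lambda_t\|e_t\|/\sigma_t$ in regular rounds, $\zeta_t=0$ in slack rounds, and $\zeta_t=3K+10=778$ in outliers. We claim that
\[
h_t\le b_t-\bar b_{t+1}+\zeta_t\|e_t\| .
\]
This is an identity in regular rounds, and it holds by definition in slack rounds. In an outlier $b_t<K\|e_t\|$, so Lemma~\ref{lem:stable}(i) gives $h_t+3b_t\le(3K+10)\|e_t\|$. Summing,
\[
\sum_{t=1}^\tau h_t\le KH_1+\sum_{t=1}^\tau(b_t-\bar b_t)+\sum_{t=1}^\tau\zeta_t\|e_t\| .
\]

Now follow the product of wealth and reserve. It starts at $K^2H_1$. Regular and slack updates preserve it, outliers double it, and a top-up multiplies it by $b_t/\bar b_t>1$. Right after a top-up we have $b_t=KH_t$ and $w_t<K$, so the product is below $K^2H_\tau$. Applying this to the last top-up gives $\sum_{t\le\tau}\ln(b_t/\bar b_t)\le\ln(H_\tau/H_1)$. Each top-up satisfies $b_t-\bar b_t\le b_t\ln(b_t/\bar b_t)\le KH_\tau\ln(b_t/\bar b_t)$. The first inequality follows.

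Suppose there are $m\ge1$ outliers up to round $\tau$, the last in round $t$. Then $b_t<K\|e_t\|\le KH_\tau$, and Lemma~\ref{lem:wealth} gives
\[
2^{m-1}K^2H_1\le w_tb_t\le K\tau\cdot KH_\tau .
\]
So $m\le\log_2(2\tau H_\tau/H_1)$. In a regular round, $\zeta_t^2\le144s_t/\sigma_t^2\le144\ln(\sigma_t^2/\sigma_{t-1}^2)$. Altogether,
\[
\sum_{t=1}^\tau\zeta_t^2\le288\ln(296\tau)+778^2\log_2\frac{2\tau H_\tau}{H_1}\le10^6\ln\frac{2\tau H_\tau}{H_1}.\qedhere
\]
\end{proof}

We turn to the queue. Let $M=1+\max_{s\le T+1}\|Q_s\|$ and $\Delta_t=Q_{t+1}-Q_t$. For $t\le T$ we have $\|q_t\|\le M$. Also $H_1=2$ and $H_t\le2\min\{M,t\}$, so Lemma~\ref{lem:scalar} gives
\begin{equation}
\sum_{t=1}^\tau\zeta_t^2\le2\cdot10^6\ln(2\tau),\qquad\forall\tau\le T. \label{zeta}
\end{equation}

\emph{Trusting rounds.} The function $F(z)=\frac12\|[Q_t+z]_+\|^2$ is convex with a $1$-Lipschitz gradient, and $\nabla F(\tilde g_t(x_t))=q_t$. Therefore
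\[
F(g_t(x_t))\le F(\tilde g_t(x_t))+q_t^\top\big(g_t(x_t)-\tilde g_t(x_t)\big)+\tfrac12\xi_t^2,
\qquad F(\tilde g_t(x_t))\le F(0)+q_t^\top\tilde g_t(x_t).
\]
Adding these, and using $e_t=\delta_t^\top q_t$, we get
\begin{equation}
\tfrac12\|Q_{t+1}\|^2-\tfrac12\|Q_t\|^2\le h_t+\tfrac12\xi_t^2,\qquad\|e_t\|\le M\|\delta_t\|. \label{trust}
\end{equation}

\emph{Cautious rounds.} The vectors $g_t(x_t)$ and $\Delta_t$ agree on every coordinate where $Q_{t+1}$ is positive, so $h_t=Q_{t+1}^\top\Delta_t$. Moreover $e_t=\delta_t^\top Q_{t+1}+\tilde J_t^\top\Delta_t$. Hence
\begin{equation}
\tfrac12\|Q_{t+1}\|^2-\tfrac12\|Q_t\|^2=h_t-\tfrac12\|\Delta_t\|^2,\qquad\|e_t\|\le M\|\delta_t\|+\|\Delta_t\|. \label{caut}
\end{equation}
The value error does not appear in \eqref{caut}. It has been replaced by the gradient error $\|\Delta_t\|$, which the negative square absorbs through $\zeta_t\|\Delta_t\|-\frac12\|\Delta_t\|^2\le\frac12\zeta_t^2$.

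Sum \eqref{trust} and \eqref{caut} up to any $\tau\le T$ and apply Lemma~\ref{lem:scalar}:
\[
\tfrac12\|Q_{\tau+1}\|^2\le2KM(1+\ln M)+M\sum_{t=1}^T\zeta_t\|\delta_t\|+\tfrac12U_T+\tfrac12\sum_{\text{cautious }t\le T}\zeta_t^2 .
\]
If there is a cautious round and $t'\le T$ is the last one, then $\ln(2t')<U_{t'-1}\le U_T$. By \eqref{zeta} with $\tau=t'$, the last sum is thus at most $2\cdot10^6\,U_T$. We bound the other sum by the Cauchy--Schwarz inequality and \eqref{zeta}, and maximize over $\tau$:
\[
\tfrac12(M-1)^2-2KM(1+\ln M)\le M\sqrt{2\cdot10^6\,E_T^g\ln(2T)}+\big(10^6+\tfrac12\big)U_T .
\]
Once $M$ exceeds an absolute constant, the left side is at least $M^2/4$. Therefore
\[
M=\bigO\Big(1+\sqrt{E_T^g\ln(2T)}+\sqrt{U_T}\Big).
\]
The rule for trusting and $\xi_t\le2$ give $U_T\le\min\{\Xi_T,\ln(2T)+4\}$. Finally, $[\sum_{t=s}^\tau g_t(x_t)]_+\preceq Q_{\tau+1}$ for every window, so its norm is below $M$. This proves Theorem~\ref{thm:main}\textbf{(b)}.

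\section{Convergence Rates}\label{sec:rates}

\subsection{Accurate Predictions}

Theorem~\ref{thm:main} gives the following at once.

\begin{corollary}\label{cor:accurate}
If $E_T^f=\bigO(1)$, then $\R_T=\bigO(1)$ whatever the constraint predictions are. Whatever the cost predictions are,
\[
\V_T=\bigO\big(\sqrt{\log T}\big)\ \text{ if } E_T^g=\bigO(1),\qquad\quad \V_T=\bigO(1)\ \text{ if } E_T^g=0\text{ and }\Xi_T=\bigO(1).
\]
\end{corollary}

For perfect predictions both measures are bounded, whereas the violation bound is $\bigO(\sqrt T)$ in \cite{llp} and $\bigO(\log T)$ in \cite{lekeufack,abdullah2}. One might hope for a bound that tends to zero with the errors. The next lemma, proved in the Appendix, shows that the additive term of Theorem~\ref{thm:main}\textbf{(b)} cannot be dropped.

\begin{lemma}\label{lem:additive}
Let $\X=[0,1]$, $d=1$ and $R,C_0,C_1\ge0$. Suppose a deterministic algorithm guarantees $\R_T\le R$ and $\V_T\le C_0+C_1\sqrt{\Xi_T}$ for all $T$ whenever $E_T^f=E_T^g=0$. Then $C_0\ge\frac14(4C_1+5)^{-2R}$.
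\end{lemma}

\subsection{Worst-Case Predictions}

Arbitrary predictions, including $\tilde c_t=0$ and $\tilde g_t=0$, have $E_T^f,E_T^g\le4T$. Thus RLP always ensures $\R_T=\bigO(\sqrt T)$ and $\V_T=\bigO(\sqrt{T\log T})$. We now show that its dependence on the constraint errors is optimal, even among algorithms that know the horizon and the error levels and are allowed polynomial regret.

Let $\X$ be the ball of radius $1/2$ centered at the origin of $\RR^{3T}$. Let $\mathcal I_d(E,\Xi)$ be the set of $T$-round instances on $\X$ with $d$ constraints that satisfy \textbf{A1}--\textbf{A3} and have $E_T^f=0$, $E_T^g\le E$ and $\Xi_T\le\Xi$.

\begin{mdframed}
\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $E\in[0,T]$ and $\Xi\ge0$. If a deterministic algorithm has $\R_T\le T^{1-\alpha}$ on all of $\mathcal I_d(E,\Xi)$, then its worst-case violation on this class satisfies:
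\begin{align*}
\textbf{(a)}:\quad&\V_T\ge c\sqrt{E\ln T} &&\text{for every } d\ge1,\\
\textbf{(b)}:\quad&\V_T\ge c\sqrt{\min\{\Xi,\ln T\}} &&\text{for } d\ge T.
\end{align*}
\end{theorem}
\end{mdframed}

Theorem~\ref{thm:main}\textbf{(b)} is therefore minimax optimal up to a constant factor for every $d$ when $E\ge1$, and for every $E\in[0,T]$ when $d\ge T$ and $\Xi\ge1$.

\subsection{Proof of Theorem \ref{thm:lower}}

The algorithm is deterministic, so we may choose $g_t$ after seeing $x_t$. Write $x^{(i)}$ for the coordinates of $x$ and $\mathbf e_i$ for the basis vectors. Both constructions have $m=\lfloor\frac\alpha2\log_{16}T\rfloor$ phases of $\ell=\lfloor T/m\rfloor$ rounds. In phase $i$ the cost is
\[
f_t(x)=-\gamma_ix^{(i)},\qquad\gamma_i=16^{\,i-m},
\]
and it is predicted exactly. Leftover rounds and unused constraint components carry zero functions and zero predictions. For large $T$ we have $\ell\ge T/(2m)$ and $\gamma_i\ell\ge T^{1-\alpha/2}/(2m)\ge12\,T^{1-\alpha}$. Let $\bar x_i$ be the mean of $x_t^{(i)}$ over phase $i$.

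\emph{Claim.} Suppose some $u\in\X$ with $u^{(i)}=1/4$ and $u^{(j)}=0$ for $j<i$ satisfies all constraints of phases $1,\ldots,i$. Then $\bar x_i\ge1/8$.

To see this, replace all functions and predictions after phase $i$ by zero. This neither increases the errors nor changes the earlier actions. The regret against $u$ on the new instance gives
\[
\frac{\gamma_i\ell}{12}\ge T^{1-\alpha}\ge\gamma_i\ell\Big(\frac14-\bar x_i\Big)-\frac\ell2\sum_{j<i}\gamma_j\ge\gamma_i\ell\Big(\frac14-\frac1{30}-\bar x_i\Big),
\]
and so $\bar x_i\ge2/15$.

\textbf{(a)} Give each round its own pair of coordinates, disjoint from the first $m$. Let $\theta_t$ be a unit vector in the plane of round $t$ that is orthogonal to $x_t$. With $\eta=\frac12\sqrt{E/T}$, use in phase $i$
\[
\tilde g_t(x)=\eta\,x^{(i)}/\sqrt\ell,\qquad g_t(x)=\tilde g_t(x)+\eta\,\theta_t^\top x .
\]
Then $\Xi_T=0$ and $E_T^g\le T\eta^2\le E$. The point $u=\frac14\big(\mathbf e_i-\ell^{-1/2}\sum_{t\in\text{phase }i}\theta_t\big)$ has norm $\sqrt2/4$ and satisfies every constraint with equality. The claim thus applies to every phase, and
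\[
\V_T\ge\sum_{i=1}^m\eta\sqrt\ell\,\bar x_i\ge\frac{\eta m\sqrt\ell}{8}\ge\frac1{16}\sqrt{\frac{Em}{2}} .
\]

\textbf{(b)} In round $t$ only the $t$th constraint component is used. Let $\eta=\min\{1,\sqrt{\Xi/m}\}$, and in phase $i$ predict $\tilde g_t^{(t)}(x)=\eta(x^{(i)}-\frac12)$. Set $g_t=\tilde g_t$, except in the first round of the phase with $x_t^{(i)}\ge1/8$, where $g_t^{(t)}(x)=\eta x^{(i)}$. The origin is always feasible, $E_T^g=0$, and $\Xi_T\le m\eta^2/4\le\Xi$.

If phase $i$ had no exceptional round, then $\mathbf e_i/4$ would be feasible through that phase while $\bar x_i<1/8$, contradicting the claim. So $m$ different components of $\sum_tg_t(x_t)$ are at least $\eta/8$, and $\V_T\ge\frac18\sqrt{\min\{\Xi,m\}}$.

Since $m=\Theta(\alpha\ln T)$, both parts follow. \qed

\section{Fewer Predictions and Hard Violation}\label{sec:less}

Replacing the outer layer gives two further guarantees. Neither variant keeps a queue.

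\begin{mdframed}
\begin{theorem}\label{thm:variants}
Under \textbf{A1}--\textbf{A3}, each of the two variants below satisfies Theorem~\ref{thm:main}\textbf{(a)} for every $T$, together with, respectively:
\begin{align*}
\textbf{(a)}:\quad&\V_T\le512\,G+10^3D\sqrt{E_T^g\ln(2T)} &&\text{when } d=1,\\
\textbf{(b)}:\quad&\V_T^+\le512\,G+10^3D\sqrt{E_T^g\ln(2T)}+2\textstyle\sum_{t=1}^T\xi_t &&\text{for every } d.
\end{align*}
\end{theorem}
\end{mdframed}

\subsection{RLP with a Single Constraint}

Run the inner layer with $\tilde h_t=\tilde g_t$, $h_t=g_t(x_t)$, $k_t=J_t^\top$ and $H_t=2$. Then \eqref{interface} holds and $\|e_t\|=\|\delta_t\|$. Lemma~\ref{lem:wealth} gives the regret bound. Lemma~\ref{lem:scalar} and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_{t=1}^Th_t\le512+10^3\sqrt{E_T^g\ln(2T)}, \label{single}
\end{equation}
which proves Theorem~\ref{thm:variants}\textbf{(a)}. Adding a constant to $\tilde g_t$ does not change this variant, so a predicted gradient is all it requires.

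\subsection{RLP with Hard Violation}\label{sec:hard}

The scalar function $g_t^+$ satisfies \textbf{A2} and has the same feasible set as $g_t$. Applying part \textbf{(a)} to it gives a direct comparison with \cite{lekeufack,abdullah2}.

\begin{corollary}\label{cor:hard}
Suppose the learner receives predictions of the gradient of $g_t^+$ with norm at most $G/D$, given as vectors or as gradients of a convex function. If their accumulated squared error at the played points is $E_T^+$, then Theorem~\ref{thm:main}\textbf{(a)} holds together with $\V_T^+\le512\,G+10^3D\sqrt{E_T^+\ln(2T)}$.
\end{corollary}

This saves a factor $\sqrt{\log T}$ on the error term and a factor $\log T$ on the constant term, and $E_T^+$ need not be known.

Part \textbf{(b)} avoids the discontinuous measure $E_T^+$. Run the inner layer with $H_t=2$ and
\[
\tilde h_t(x)=\|[\tilde g_t(x)]_+\|=\max\{q^\top\tilde g_t(x): q\succeq0,\ \|q\|\le1\}.
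\]
By the chain rule, $\tilde k_t=\tilde J_t^\top q_t$ for some maximizer $q_t$ at $x_t$. Return the feedback \eqref{feedback} with this $q_t$. Then \eqref{interface} holds and $\|e_t\|\le\|\delta_t\|$, so the regret bound and \eqref{single} hold again. Moreover
\[
h_t\ge\tilde h_t(x_t)-\xi_t\ge g_t^+(x_t)-2\xi_t ,
\]
which proves Theorem~\ref{thm:variants}\textbf{(b)}.

The linear term in \textbf{(b)} is unavoidable. On the ball of Theorem~\ref{thm:lower}, take $d=2$ and
\[
\tilde g_t(x)=\tfrac12x^{(t)}\,(1,-1),\qquad g_t(x)=\tfrac12\big(x^{(t)}-o_t\big)(1,-1),
\]
where $o_t=\pm1/(2\sqrt T)$ is chosen so that $o_tx_t^{(t)}\le0$. The point $\sum_to_t\mathbf e_t$ is feasible and the Jacobians are exact. Yet every algorithm has $\V_T^+\ge\sqrt T/4$, which is of order $\sum_t\xi_t$. On the same instances $\Xi_T=1/8$, so RLP has $\V_T=\bigO(1)$.

\section{Perturbed Constraints}\label{sec:pert}

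Suppose that
\begin{equation}
g_t(x)=\tilde g_t(x)+o_t, \label{perturbed}
\end{equation}
where $\tilde g_t$ is announced before round $t$ and the offset $o_t\in\RR^d$ is adversarial. The case of a fixed function $\tilde g_t=g$ was introduced by Valls et al.\ \cite{valls}, who obtained $\V_T=\bigO(\sqrt T)$ under Slater's condition. Without that condition, \cite{llp} reports $\V_T=\bigO(T^{5/8})$. Here the known part may change arbitrarily from round to round.

\begin{lemma}\label{lem:perturbed}
Under \textbf{A1}--\textbf{A3} and \eqref{perturbed}:
\begin{enumerate}
\item[(i)] The regret bound of Theorem~\ref{thm:main}\textbf{(a)} is attainable with $\V_T=\bigO(1)$ if $d=1$, and with $\V_T=\bigO(\sqrt{\log T})$ for every $d$.
\item[(ii)] Fix $R\ge1$, and let $\X$ be the ball of Theorem~\ref{thm:lower}. A deterministic algorithm with $\R_T\le R$ whenever $E_T^f=0$ has worst-case violation $\Omega(\sqrt{\log T})$ if $d\ge T$, and $\Omega(\sqrt{\log\log T})$ if $d\ge4$.
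\end{enumerate}
\end{lemma}

Part (i) is the case $E_T^g=0$ of Theorems~\ref{thm:main} and~\ref{thm:variants}. The first bound in (ii) follows from the proof of Theorem~\ref{thm:lower}\textbf{(b)} with $\Xi=\ln T$, whose instances have the form \eqref{perturbed}. The second is proved in the Appendix. It shows that the horizon-free bound for one constraint does not extend to an arbitrary fixed number of constraints.

\section{Conclusions}\label{sec:concl}

The three kinds of prediction error in constrained OCO can be charged separately. Cost errors determine the regret. Jacobian errors force violation of order $\sqrt{E_T^g\log T}$. Value errors force violation of order $\sqrt{\Xi_T}$ only until this reaches $\sqrt{\log T}$, and cost nothing more beyond that point. RLP attains all of these rates at once and is not tuned to the errors.

Our lower bounds are for deterministic algorithms. Those of Theorem~\ref{thm:lower} and Lemma~\ref{lem:perturbed} use a dimension that grows with $T$, so they do not exclude better dimension-dependent bounds. We also leave open the exact rate when the Jacobians are correct and $d\ge2$ is fixed. It is $\bigO(\sqrt{\log T})$, and for $d\ge4$ it is $\Omega(\sqrt{\log\log T})$.

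\section{Appendix}

\subsection{Proof of Lemma \ref{lem:step}}

Define
\[
\nu=\|\eps_t\|+\tfrac54\lambda_t\|e_t\|+2|z_t|\kappa_t .
\]
By Lemma~\ref{lem:stable}, $\mu_t\le\frac54\lambda_t$ and $2|z_t|\,\|a_t\|\le\frac14\|p_t\|+2|z_t|\kappa_t$. Hence $\|v_t-p_t\|\le\nu+\frac14\|p_t\|$. With \eqref{huber}, this gives
\begin{equation}
v_t^\top(x_t-y_t)\le\big(\nu-\tfrac34\|p_t\|\big)\rho_t. \label{app1}
\end{equation}
It also gives $\|v_t\|\le\frac54\|p_t\|+\nu$. Using $(A+B)^2\le\frac54A^2+5B^2$ and $\|p_t\|\le\sigma_t\rho_t$,
\begin{equation}
\frac{\|v_t\|^2}{8\sigma_t}\le\frac{125}{512}\frac{\|p_t\|^2}{\sigma_t}+\frac{5\nu^2}{8\sigma_t}\le\frac14\|p_t\|\rho_t+\frac{5\nu^2}{8\sigma_t}. \label{app2}
\end{equation}
The projection in \eqref{regular} is nonexpansive, so
\[
v_t^\top(y_t-u)\le2\sigma_t\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)+\frac{\|v_t\|^2}{8\sigma_t}.
\]
Combining this with \eqref{app1} and \eqref{app2},
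\begin{equation}
v_t^\top(x_t-u)\le2\sigma_t\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)+\big(\nu-\tfrac12\|p_t\|\big)\rho_t+\frac{5\nu^2}{8\sigma_t}. \label{app3}
\end{equation}

We bound the middle term in the two cases of \eqref{huber}. In a regular round $\lambda_t\|e_t\|\le w_t/K$, so $\nu\le2+\frac54w_t/K+\frac14\le P_t/2$. If $\|p_t\|=P_t$, the middle term is therefore nonpositive. Otherwise $\|p_t\|=\sigma_{t-1}\rho_t$, and since $\rho_t\le1$,
\[
\nu\rho_t-\tfrac12\sigma_{t-1}\rho_t^2\le\min\Big\{\frac{\nu^2}{2\sigma_{t-1}},\,\nu\Big\}=\frac{\nu^2}{\max\{2\sigma_{t-1},\nu\}}\le\frac{\sqrt5}{2}\,\frac{\nu^2}{\sigma_t}.
\]
The last step uses $\sigma_t^2\le\sigma_{t-1}^2+\nu^2\le\frac54\max\{2\sigma_{t-1},\nu\}^2$. In both cases the last two terms of \eqref{app3} add up to at most $2\nu^2/\sigma_t$.

Finally, the Cauchy--Schwarz inequality gives
\[
\nu^2\le\big(1+\tfrac{25}{16}+\tfrac14\big)\big(s_t+16z_t^2\kappa_t^2\big)\le3s_t+48z_t^2\kappa_t^2 .
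\]
Since $\sigma_t\ge1$ and $\kappa_t^2\le w_t/256$, we get $2\nu^2/\sigma_t\le6s_t/\sigma_t+\frac38w_tz_t^2$. \qed

\subsection{Proof of Lemma \ref{lem:additive}}

Let $T=\lfloor2R\rfloor+1$, $A=4C_1+5$ and $\eta_t=A^{t-T}$. Suppose, for a contradiction, that $C_0<\frac14A^{-2R}$. Then $C_0\le\eta_t/4$ for all $t\ge1$. Use the exactly predicted costs $f_t(x)=-x$, the predictions $\tilde g_t(x)=\eta_tx$, and the constraints $g_t(x)=\eta_t(x-1)$.

When it selects $x_t$, the algorithm cannot distinguish this instance from the one in which round $t$ has $g_t=\tilde g_t$ instead. That instance has the feasible point $0$ and satisfies $\sqrt{\Xi_t}\le\sum_{s<t}\eta_s$. Its violation guarantee at time $t$ gives
\[
\eta_tx_t-\sum_{s<t}\eta_s\le C_0+C_1\sum_{s<t}\eta_s .
\]
As $\sum_{s<t}\eta_s\le\eta_t/(4C_1+4)$, we get $x_t\le1/2$. On the original instance the point $1$ is feasible, so $\R_T\ge T/2>R$, a contradiction. \qed

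\subsection{Proof of Lemma \ref{lem:perturbed}}

It remains to prove the lower bound for $d=4$; further components can be set to zero. We may assume that $R$ is an integer. Define phase lengths $\ell_i$ and end times $\tau_i$ by
\[
\tau_0=0,\qquad \ell_i=4^i(R+\tau_{i-1})^2,\qquad \tau_i=\tau_{i-1}+\ell_i .
\]
Then $\log_2(R+\tau_i)\le2\log_2(R+\tau_{i-1})+2i+1$, and so $\log_2(R+\tau_i)\le2^i(5+\log_2R)$. The number $m$ of phases that fit into $T$ rounds is therefore $\Omega(\log\log T)$. Later rounds carry zero functions and zero predictions.

In round $t$ of phase $i$, the cost is $f_t(x)=-x^{(i)}$ and it is predicted exactly. The constraint is
\[
g_t(x)=\frac14\begin{pmatrix}A_t(x)\mathbf 1+B_t(x)\theta_t\\ A_t(x)\mathbf 1-B_t(x)\theta_t\end{pmatrix},\qquad
A_t(x)=\frac{x^{(i)}-\frac14}{\sqrt{\ell_i}},\qquad B_t(x)=x^{(m+t)}-\omega_t .
\]
Here $\mathbf 1=(1,1)$, and $\theta_t\in\RR^2$ is a unit vector orthogonal to $S_{t-1}=\sum_{s<t}B_s(x_s)\theta_s$. Thus $\theta_t$ is determined before round $t$. The prediction $\tilde g_t$ is the same function with $\omega_t=0$. After $x_t$ is played, choose $\omega_t=\pm1/(4\sqrt{\ell_i})$ so that $\omega_tx_t^{(m+t)}\le0$. The instance has the form \eqref{perturbed}, and all values and Jacobians have norm at most $1$.

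Consider $u_i=\frac14\mathbf e_i+\sum_{t\in\text{phase }i}\omega_t\mathbf e_{m+t}$, which has norm $\sqrt2/4$. In phase $i$ we have $A_t(u_i)=B_t(u_i)=0$. In any other phase $A_t(u_i)=-|B_t(u_i)|$. So $u_i$ satisfies all constraints. Truncating the instance after phase $i$, as in the proof of Theorem~\ref{thm:lower}, gives
\[
R\ge\ell_i\big(\tfrac14-\bar x_i\big)-\tfrac12\tau_{i-1},
\]
where $\bar x_i$ is the mean of $x_t^{(i)}$ over phase $i$. It follows that
\[
\sum_{t\in\text{phase }i}A_t(x_t)=-\sqrt{\ell_i}\,\big(\tfrac14-\bar x_i\big)\ge-\frac{R+\tau_{i-1}}{\sqrt{\ell_i}}=-2^{-i},
\]
and hence $\sum_{t\le\tau_m}A_t(x_t)\ge-1$.

On the other hand, $|B_t(x_t)|\ge|\omega_t|$, and each $\theta_t$ is orthogonal to $S_{t-1}$. Therefore
\[
\|S_{\tau_m}\|^2=\sum_{t\le\tau_m}B_t(x_t)^2\ge\frac m{16}.
\]
Some coordinate of $S_{\tau_m}$ or of $-S_{\tau_m}$ is then at least $\sqrt{m/32}$. The corresponding component of $\sum_tg_t(x_t)$ is at least $\frac14\big(\sqrt{m/32}-1\big)$, and so $\V_T=\Omega(\sqrt{\log\log T})$. \qed

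\end{document}
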